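\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\load}{\operatorname{load}}

\newcounter{alg}
\newenvironment{alg}[1]{\refstepcounter{alg}\medskip\begin{mdframed}
\centerline{\bf Algorithm \thealg: #1}\smallskip\noindent}{\end{mdframed}}

\title{Network Flows with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of the flow on every edge of a network whose topology
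$(\V,\E)$ is public. This can express publishing the congestion on all roads of a city
while hiding each driver. One individual can change the flow along a path of
$\Omega(|\V|)$ edges, and which path this is depends on everyone else's data. Standard
techniques therefore give error polynomial in the size of the network. We show that
polylogarithmic error is possible in two general settings.

For the problem of releasing an optimal single-commodity flow, we allow any graph and
any public convex edge costs, with ties broken by least Euclidean norm. Capacities and
supplies are private, and neighboring inputs have $\ell_1$ distance at most one. We give
an $\epsilon$-differentially private mechanism that with high probability is within
$O(\log^8 n)/\epsilon$ of the optimal flow on all edges at once, where $n=|\V|+|\E|$.
This covers maximum flows, minimum-cost flows, optimal transport plans and traffic
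equilibria with one destination. The mechanism is not computationally efficient. Error
$\Omega(\log n)/\epsilon$ is necessary, and with many commodities the error must be
exponential in $n$.

For the problem of tracking a flow that evolves over $T$ steps, we give an efficient
online algorithm with $(\epsilon,\delta)$-differential privacy. It applies to any
process in $\RR^d$, linear or not, whose steps are nonexpansive in an $\ell_p$ norm with
$1\le p\le2$ and are perturbed by at most one in total by any individual. It releases
every coordinate of every state with error $O(\log^3(dT/\delta))/\epsilon$. This extends
private continual counting to monotone traffic and queueing networks.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\subsection{Differential privacy and flows in a public network}

Differential privacy \cite{DMNS06} asks that the distribution of a released statistic
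barely depend on the data of any one person. Sealfon \cite{Sea16} adapted it to networks
such as road maps, where the graph is known to all and only the numbers attached to it
are sensitive. Two inputs are neighbors when these numbers differ by at most one in
$\ell_1$ norm.

In this model, solutions of graph problems have been expensive to release. Shortest
paths, spanning trees and matchings all require error linear in the number of vertices
\cite{Sea16}. Even the table of distances requires polynomial error
\cite{CGK23,BDG24}. Trees are an exception: Sealfon showed that their distances can be
released with polylogarithmic error, generalizing the private counter of
\cite{DNPR10,CSS10}. That algorithm relies on the fact that in a tree the topology
determines every route.

\paragraph{Releasing the congestion itself}
The motivating application for the model is a navigation system. Such a system would
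like to publish how much traffic uses each road. A driver contributes to every road on
her route. She also displaces other drivers, who displace others in turn. We therefore
take the private data to be the \emph{causes} of congestion, namely the supplies at the
vertices and the capacities of the edges, and we ask for the flow that results.

On a path graph the flows are the prefix sums of the supplies, so the problem is again
that of the private counter. On a general graph the flow is a nonlinear function of the
data, and the routes are private. We show that for a single commodity the error is
nevertheless polylogarithmic on every graph.

\subsection{Our results}

We measure the \emph{approximation error} by the largest absolute difference, over all
edges, between the released flow and the true flow. None of our upper bounds depends on
the magnitudes of the capacities, supplies or costs. We write $n=|\V|+|\E|$.

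\paragraph{Optimal flows}
Fix any directed graph and any public convex cost for each edge. Given feasible
capacities and supplies for one commodity, consider the flow of minimum cost, with ties
broken by least Euclidean norm. Theorem~\ref{thm:static} shows that it can be released
under $\epsilon$-differential privacy with error $O(\log^8n)/\epsilon$. Standard
techniques give $\tilde O(|\V|)/\epsilon$, or $\tilde O(\sqrt{|\V|})/\epsilon$ under
approximate privacy, and we know of no better earlier bound. The costs need not be
smooth or strictly convex. The output is the exact optimal flow of a synthetic input.
The theorem determines what privacy permits; it does not give a polynomial-time
algorithm.

The main step is a structural fact about flows. If the input moves by at most $R$ in
$\ell_1$ norm, then the new optimal flow can be described to within $\alpha$ on every
edge by $O((R/\alpha)\log^2n)$ bits. This holds even when the change is spread thinly
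over all vertices and reroutes flow everywhere. To prove it, we fix the potentials of
about $R/\alpha$ vertices at their new values and use the old supplies elsewhere. The
resulting error is a flow whose paths each meet at most one fixed vertex, and a sampling
argument shows that it is thin. We then use this count to select privately a shrinking
sequence of sets of inputs, on which more and more of the flow is determined.

\paragraph{Flows that evolve in time}
Traffic need not be at equilibrium. In monotone traffic and queueing models, the vector
of road occupancies is updated by a nonlinear map that never increases $\ell_1$
distances. Theorem~\ref{thm:dynamic} shows that this property alone suffices for private
tracking. Suppose a process in $\RR^d$ has $T$ steps that are nonexpansive in $\ell_p$
for some $p\in[1,2]$, and that an individual perturbs the steps by at most one in total.
Then all $dT$ coordinates can be released online under $(\epsilon,\delta)$-differential
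privacy with error $O(\log^3(dT/\delta))/\epsilon$. The steps may depend on earlier
outputs, as when drivers react to published congestion.

This algorithm is simple and efficient. It runs $O(\log(dT))$ copies of the process and
overwrites coordinates of some copies with published noisy values. Each overwrite erases
the influence of an individual that it has just measured, which gives privacy. Noise
accumulates in the gaps between consecutive copies and is removed in large batches,
which gives accuracy.

\paragraph{Lower bounds}
Releasing an optimal flow requires error $\Omega(\log n)/\epsilon$ under pure privacy.
Theorem~\ref{thm:static} does not extend to an arbitrary number of commodities, where we
show that the error must be $2^{\Omega(n)}$. Nor does it extend to private per-unit
costs: on two parallel edges, a tiny change of cost can move the entire flow from one
edge to the other.

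\paragraph{Future directions}
The main open question is whether the error of Theorem~\ref{thm:static} can be achieved
in polynomial time. We have not tried to optimize the powers of the logarithms. It would
also be interesting to know whether the theorem holds for every totally unimodular
constraint matrix.

\paragraph{Scaling}
If an individual can move the input by $\Delta$, all upper bounds are multiplied by
$\Delta$. Adding one trip changes the supply at its origin and at its destination, so in
the traffic application $\Delta=2$, however long the trip is.

\subsection{Previous work on networks and differential privacy}

\paragraph{Why not add noise directly?}
Between neighboring inputs the optimal flow changes by path flows of total weight at
most one (see Lemma~\ref{lem:paths}). Its $\ell_1$ and $\ell_2$ sensitivities are thus
$O(|\V|)$ and $O(\sqrt{|\V|})$, and both are attained on the path graph. This gives the
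bounds quoted above for Laplace and Gaussian noise. Perturbing the input is no better.
Take many disjoint two-edge routes with equal large capacities, all feeding one wide
edge. In a maximum flow each route carries the smaller of its two noisy capacities, so
the flow on the wide edge is biased by $\Omega(|\V|)/\epsilon$.

\paragraph{The edge weight model}
Most work following \cite{Sea16} concerns all-pairs distances. Under approximate privacy
the error has been reduced to $\tilde O(\sqrt{|\V|})$ \cite{CGK23} and then to
$\tilde O(|\V|^{1/3})$ \cite{FLZ26,TE26}, against a lower bound of
$\tilde\Omega(|\V|^{1/4})$ \cite{BDG24}. Aamand et al.\ \cite{ACD26} release the values
of all minimum $s$-$t$ cuts with error about $\sqrt{|\V|}$. These works release optimal
values for many pairs, whereas we release one optimal solution in full.

\paragraph{Private routing and private dynamics}
Private algorithms for routing and transportation problems appear in
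\cite{RRUW15,HHRW16,MSVV21,TGYP22}. Several of them handle many commodities. They
control the objective value or the violation of constraints, rather than the distance to
the true optimal flow on each edge. Le Ny \cite{LeN15} privately releases the states of
nonlinear observers by exploiting a rate of contraction. We assume no strict
contraction, so the influence of an individual may persist forever, as it does in a
counter. Without some such structure, continual release of nonlinear statistics can
require polynomial error \cite{JRSS23}.

\paragraph{Sources of the techniques}
Packing numbers are the usual source of lower bounds for pure privacy, and Hardt and
Talwar \cite{HT10} related them to upper bounds for linear queries; see also the chaining
mechanisms of \cite{BBNS19}. Section~\ref{ssec:select} combines the exponential mechanism
\cite{MT07} with inverse sensitivity scores \cite{AD20} and boosting for queries
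\cite{DRV10}. The exchangeability step in Section~\ref{ssec:count} is that of the
sampling lemma of G\"artner and Welzl \cite{GW01}. The levels in
Section~\ref{sec:dynamic} are modeled on the binary tree counter \cite{DNPR10,CSS10}.
Charging an individual only for those threshold tests that fire and involve her follows
\cite{KMS21,CL23}.

\section{The privacy model}

Let $\G=(\V,\E)$ be a directed graph without loops, with $V$ vertices and $E\ge2$ edges,
and let $n=V+E$. Parallel edges are allowed. We assume that the underlying undirected
graph is connected, which can be arranged by adding edges of capacity zero. For
$x\in\RR^\E$, let $(\partial x)_v$ be the sum of $x_e$ over edges leaving $v$ minus the
sum over edges entering $v$. Each edge has a public continuous convex cost
$c_e:[0,\infty)\to\RR$.

\begin{defn}
An \textbf{input} is a pair $\omega=(w,b)$ of capacities $w\in\RR_{\ge0}^\E$ and supplies
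$b\in\RR^\V$. It is \textbf{feasible} if some $x$ satisfies $0\le x\le w$ and
$\partial x=b$. Among such $x$ that minimize $\sum_ec_e(x_e)$, the one of least Euclidean
norm is the \textbf{optimal flow} $x^*(\omega)$.
\end{defn}

Linear costs give minimum-cost flows, and on bipartite graphs they give optimal
transport plans. A maximum flow is obtained by adding a wide return edge of negative
cost. If $c_e$ is the integral of a continuous increasing travel time, all drivers have
the same destination, and the capacities exceed the total supply, then $x^*$ is the
Wardrop equilibrium \cite{BMW56}.

\begin{defn}
Two inputs are \textbf{neighboring} if
$\|\omega-\omega'\|_1=\|w-w'\|_1+\|b-b'\|_1\le1$. A mechanism $\A$ is
\textbf{$(\epsilon,\delta)$-differentially private} if
$\Pr[\A(\omega)\in O]\le e^\epsilon\Pr[\A(\omega')\in O]+\delta$ for all neighboring
$\omega,\omega'$ and all events $O$. We omit $\delta$ when it is zero.
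\end{defn}

\begin{defn}
The \textbf{error} of a released vector $\hat x$ is $\|\hat x-x^*(\omega)\|_\infty$.
\end{defn}

\section{Preliminaries}

We collect three tools. Say that a mechanism on a metric space $(\W,\dist)$ is
\emph{$\Lambda$-smooth} if the probability of every event changes by a factor of at most
$e^{\Lambda\dist(\omega,\omega')}$ between any two inputs. Smoothness parameters add
under adaptive composition and are preserved by post-processing, exactly as privacy
parameters are. All balls below are closed. The first tool is a form of the exponential
mechanism.

\begin{lemma}[Selecting a part]\label{lem:select}
Let a nonempty set $\Omega\subseteq\W$ be partitioned so that, for every $R$, every ball
of radius $R$ meets at most $Qe^R$ parts. Let $\kappa\ge2$. On input $\omega\in\W$,
select a part $P$ with probability proportional to $e^{-\kappa\dist(\omega,P)}$. This
mechanism is $2\kappa$-smooth, and with probability at least $1-\beta$,
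\[
\dist(\omega,P)\le2\dist(\omega,\Omega)+(2/\kappa)\ln(2Q/\beta).
\]
\end{lemma}

\begin{proof}
The total weight of the parts at distance at least $t\ge0$ is at most
\[
\int_t^\infty\kappa e^{-\kappa R}\,Qe^R\,dR\le2Qe^{-\kappa t/2}.
\]
So the normalizing sum is finite. It is at least $e^{-\kappa\dist(\omega,\Omega)}$, and
the tail bound follows. Each weight, and hence the normalizing sum, changes by a factor
of at most $e^{\kappa\dist(\omega,\omega')}$ between two inputs.
\end{proof}

\begin{lemma}[Privacy loss, e.g.\ \cite{DR14}]\label{lem:loss}
Suppose that for every ordered pair of neighboring inputs, with output densities $P$ and
$P'$, an output $o$ drawn from $P$ satisfies $\ln(P(o)/P'(o))\le\epsilon$ with probability
at least $1-\delta$. Then the mechanism is $(\epsilon,\delta)$-differentially private.
\end{lemma}

For $D\in\RR^\E$, regard a negative value $D_e$ as a flow of $|D_e|$ along the reversed
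edge.

\begin{lemma}[Flow decomposition, e.g.\ \cite{AMO93}]\label{lem:decomp}
If the edges carrying flow in $D$ contain no directed cycle, then $D$ is a positively
weighted sum of simple paths that follow the direction of flow. The paths starting at $v$
have total weight $\max\{(\partial D)_v,0\}$, and those ending at $v$ have total weight
$\max\{-(\partial D)_v,0\}$.
\end{lemma}

\section{Computing optimal flows}

In this section we prove our first main result. The set $\W$ in the statement may encode
public knowledge, for example that some capacities are fixed or some supplies are zero.

\begin{theorem}[Optimal flows]\label{thm:static}
Fix a graph, public convex costs, a nonempty set $\W$ of feasible inputs, $\epsilon>0$
and $\gamma\in(0,1)$. There is an $\epsilon$-differentially private mechanism that on
input $\omega\in\W$ releases $\hat\omega\in\W$ such that with probability at least
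$1-\gamma$,
\[
\|x^*(\hat\omega)-x^*(\omega)\|_\infty
=O\big(\log^8n+\log^6n\cdot\log(1/\gamma)\big)/\epsilon .
\]
The implied constant is absolute. No bound on the running time is claimed.
\end{theorem}

We first show that nearby inputs have few essentially different optimal flows, and then
turn this count into a mechanism.

\subsection{Counting the nearby flows}\label{ssec:count}

\begin{theorem}\label{thm:count}
Let $R\ge0$ and $\alpha>0$. Suppose that $N$ feasible inputs lie within $\ell_1$ distance
$R$ of a feasible input $\omega^0$, and that their optimal flows are pairwise more than
$\alpha$ apart in $\ell_\infty$ norm. Then $\ln N\le8000\,(R/\alpha)\ln^2n$.
\end{theorem}

We will reduce to networks without capacities. A \emph{regular network} is a connected
loopless graph in which each edge may carry any real flow $t$, at a cost
$\phi_e(t)\in\RR$ that is strictly convex and satisfies $\phi_e(t)/|t|\to\infty$ as
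$|t|\to\infty$.

We recall the duality theory of such networks \cite{Roc84}. The conjugate
$\phi_e^*(\tau)=\max_t(\tau t-\phi_e(t))$ is differentiable and grows superlinearly. Its
derivative $g_e(\tau)$ is the maximizing $t$, a nondecreasing function of $\tau$. A
\emph{potential} $y$, which assigns a real number to each vertex, induces the flow
\[
X(y)_e=g_e(y_u-y_v)\qquad\text{for }e=(u,v).
\]
For any supplies $b$ with sum zero, the unique minimum-cost flow $x(b)$ has this form.
Conversely, $X(y)=x(\partial X(y))$ for every $y$.

\begin{lemma}\label{lem:paths}
For any potentials $y,y'$, the flow $X(y)-X(y')$ decomposes as in
Lemma~\ref{lem:decomp}, and $y-y'$ strictly decreases along each path. In particular
$\|x(b)-x(b')\|_\infty\le\frac12\|b-b'\|_1$.
\end{lemma}

\begin{proof}
If the difference carries positive flow from $u$ to $v$, then monotonicity of $g_e$ gives
$y_u-y'_u>y_v-y'_v$. So there is no directed cycle. The total weight of the paths is half
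the $\ell_1$ norm of $\partial X(y)-\partial X(y')$.
\end{proof}

Fix reference supplies $b^0$ and supplies $b$ with $\|b-b^0\|_1\le R$, both with sum
zero. Let $y$ be a potential with $X(y)=x(b)$. For each nonempty vertex set $S$, choose a
potential $y^S$ with
\[
y^S_v=y_v\quad\text{for }v\in S,\qquad\qquad
(\partial X(y^S))_v=b^0_v\quad\text{for }v\notin S.
\]
To see that one exists, minimize $\sum_{e=(u,v)}\phi^*_e(z_u-z_v)-\sum_vb^0_vz_v$ over
potentials $z$ that agree with $y$ on $S$. The minimum is attained, by connectivity and
superlinear growth, and the second condition is stationarity.

Let $b^S=\partial X(y^S)$, and let $D^S=X(y)-X(y^S)=x(b)-x(b^S)$ be the error made by
fixing only the potentials in $S$. Write $\load_v(D)$ for the larger of the total inflow
and the total outflow of $D$ at $v$. In a decomposition as in Lemma~\ref{lem:decomp},
this is the weight of the paths that contain $v$.

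\begin{lemma}\label{lem:pin}
For every nonempty $S$ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{v\in S}\load_v(D^S)\le R$.
\item[(b)] The vector $b^S-b^0$ is supported on $S$ and has $\ell_1$ norm at most $R$.
\item[(c)] For $v\notin S$, we have
$\load_v(D^S)\le\load_v(D^{S\cup\{v\}})+|b_v-b^0_v|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decompose $D^S$ by Lemma~\ref{lem:paths}. Since $y-y^S$ vanishes on $S$ and strictly
decreases along paths, each path contains at most one vertex of $S$. So each path has an
endpoint outside $S$, where $\partial D^S=b-b^0$. The total weight is therefore at most
$\sum_{v\notin S}|b_v-b^0_v|$. This quantity bounds $\sum_{v\in S}\load_v(D^S)$, which
gives (a). It also bounds $\sum_{v\in S}|b_v-b^S_v|$, and adding
$\sum_{v\in S}|b_v-b^0_v|$ gives (b).

For (c), decompose $C=D^{S\cup\{v\}}-D^S=X(y^S)-X(y^{S\cup\{v\}})$. The vector
$\partial C$ vanishes outside $S\cup\{v\}$, and the two potentials agree on $S$. So every
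path has $v$ as an endpoint, and either all paths start at $v$ or all end there. In the
first case no edge carries flow of $C$ into $v$, so adding $C$ to $D^S$ does not decrease
the outflow at $v$. In the second case it does not decrease the inflow. The inflow and
outflow of $D^S$ at $v$ differ by $|b_v-b^0_v|$, and (c) follows.
\end{proof}

Part (c) says that a heavily loaded vertex would remain heavily loaded if it were added
to $S$, and part (a) says that few vertices of $S$ are heavily loaded. Adding one vertex
may change the loads of the others, so we choose $S$ at random and not greedily.

\begin{lemma}\label{lem:sample}
Let $\theta>0$ and fix a vertex $v_0$. There is a distribution on sets $S\ni v_0$ with
$|S|\le2R/\theta+1$ such that $\Pr[|D^S_e|\le9\theta]\ge3/4$ for every edge $e$.
\end{lemma}

\begin{proof}
Let $S_0$ consist of $v_0$ and the at most $R/\theta$ vertices with $|b_v-b^0_v|>\theta$.
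For $S\supseteq S_0$, put $h_v(S)=\load_v(D^{S\cup\{v\}})$ if $v\notin S$, and
$h_v(S)=0$ otherwise.

Let $\pi$ be any distribution on vertices and let $s=\lfloor R/\theta\rfloor$. Draw
$v_1,\dots,v_{s+1}$ independently from $\pi$. Put $S'=S_0\cup\{v_1,\dots,v_{s+1}\}$ and
$S_{-j}=S_0\cup\{v_i:1\le i\le s+1,\ i\ne j\}$. The vertices $v_j$ with
$v_j\notin S_{-j}$ are distinct elements of $S'$, so
\[
\sum_{j=1}^{s+1}h_{v_j}(S_{-j})\le\sum_{v\in S'}\load_v(D^{S'})\le R
\]
by Lemma~\ref{lem:pin}(a). By symmetry each term has expectation at most
$R/(s+1)\le\theta$. Hence for every $\pi$ there is a set $S\supseteq S_0$ with at most $s$
further vertices such that $\EE_{v\sim\pi}h_v(S)\le\theta$. By the minimax theorem, there
is a distribution on such sets with $\EE_Sh_v(S)\le\theta$ for every $v$.

Consider an edge $e=(u,v)$. If both endpoints lie in $S$, then $D^S_e=0$. Otherwise we
apply Lemma~\ref{lem:pin}(c) at an endpoint outside $S$. In either case
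$|D^S_e|\le h_u(S)+h_v(S)+\theta$. By Markov's inequality, $h_u(S)+h_v(S)\le8\theta$ with
probability at least $3/4$.
\end{proof}

\begin{lemma}\label{lem:cover}
Consider a regular network with $n\ge2$ vertices and at most $2n$ edges. For any $b^0$,
$R$ and $\theta>0$, there is a set of at most $\exp(200(R/\theta)\ln^2n)$ vectors such
that every $x(b)$ with $\|b-b^0\|_1\le R$ is within $10\theta$ of one of them in
$\ell_\infty$ norm.
\end{lemma}

\begin{proof}
Let $\rho=R/\theta$. If $\rho<1$, the single vector $x(b^0)$ suffices by
Lemma~\ref{lem:paths}. Otherwise let $\F$ be the set of flows $x(b^0+\sigma)$, where
$\sigma$ has sum zero and has at most $2\rho$ nonzero entries outside $v_0$, each a
multiple of $\theta/n$ of absolute value at most $R$. If $\rho\le n$, then
$|\F|\le(3n^3)^{2\rho}$. If $\rho>n$, then $|\F|\le(3n\rho)^n\le(3en^2)^\rho$. In both
cases $|\F|\le n^{10\rho}$. The family $\F$ does not depend on $b$.

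Given $b$, draw $S$ from Lemma~\ref{lem:sample}. Round the entries of $b^S-b^0$ outside
$v_0$ toward zero to multiples of $\theta/n$, and adjust the entry at $v_0$ to restore sum
zero. This moves the supplies by at most $2\theta$ in $\ell_1$ norm, and so moves the flow
by at most $\theta$ on each edge. By Lemma~\ref{lem:pin}(b) we obtain a random member of
$\F$. On any given edge it is within $10\theta$ of $x(b)$ with probability at least $3/4$.

Let $m\le20\ln n$ be the least odd integer above $8\ln(2n)$, and take the coordinatewise
median of $m$ independent draws. By Hoeffding's inequality and a union bound, it errs by
more than $10\theta$ on some edge with probability at most $2ne^{-m/8}<1$. So the medians
of $m$-tuples from $\F$ form the required set.
\end{proof}

It remains to remove the regularity assumption.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
There are finitely many inputs and their separation is strict, so it survives any
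sufficiently small movement of the optimal flows. We modify the costs in three steps.

First add $\eta t^2$ to every cost. As $\eta\to0$ the minimizers converge to the
minimizers of least norm. Fix a small $\eta$; all minimizers are now unique. Second,
replace the original $c_e$ on $(-\infty,\xi]$ by the line through $(0,c_e(0))$ and
$(\xi,c_e(\xi))$. This gives convex functions $\bar c_e$ on $\RR$ that converge to $c_e$
uniformly on $[0,\infty)$ as $\xi\to0$, so the minimizers again converge. Fix a small
$\xi$. Third, drop the constraints $0\le x\le w$ and minimize
$\sum_e\big(\phi_e(x_e)+\psi(w_e-x_e)\big)$ subject to $\partial x=b$, where
\[
\phi_e(t)=\bar c_e(t)+\eta t^2+K\min\{t,0\}^2,\qquad
\psi(t)=t^2/K+K\min\{t,0\}^2 .
\]
As $K\to\infty$ the minimizers stay bounded, and every limit point is feasible and
optimal for the previous problem. Fix $K$ so large that the $N$ minimizers are still
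pairwise more than $\alpha$ apart.

Now apply the usual transformation of capacities into supplies \cite{AMO93}. Replace each
edge $e=(u,v)$ by a new vertex $p_e$, an edge $(u,p_e)$ with cost $\phi_e$, and an edge
$(v,p_e)$ with cost $\psi$. Give $p_e$ the supply $-w_e$, and add $w_e$ to the supply of
$v$. The two new edges then carry $x_e$ and $w_e-x_e$. The result is a regular network
with $n$ vertices and $2E\le2n$ edges, whose costs do not depend on the input. Distances
between inputs at most double. Apply Lemma~\ref{lem:cover} with radius $2R$ and
$\theta=\alpha/20$. No two of the $N$ flows are within $\alpha/2$ of the same vector, and
the bound follows.
\end{proof}

\subsection{Selecting a flow privately}\label{ssec:select}

The cover in Lemma~\ref{lem:cover} depends on the center of the ball, and we cannot
publish a point close to the true input. So we cannot simply select from the cover. We
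use it only to show that a short list of rounded flow values identifies most of the flow
among nearby inputs. The argument needs nothing but the count, so we state it in
normalized form.

\begin{lemma}\label{lem:mech}
Let $(\W,\dist)$ be a metric space and let $f:\W\to\RR^k$ with $k\ge2$. Suppose that, for
every $R$, a ball of radius $R$ never contains more than $e^R$ points whose images are
pairwise more than $1$ apart in $\ell_\infty$ norm. Then there is a $\Lambda$-smooth
mechanism with $\ell_\infty$ error $O(\log^2k)$ with probability at least $1-\gamma$,
where $\Lambda=O(\log^4k+\log^2k\cdot\log(1/\gamma))$ depends only on $k$ and $\gamma$.
\end{lemma}

By taking a maximal separated subset, each ball of radius $R$ has a \emph{net}: a set of
at most $e^R$ of its points such that the image of any point of the ball is within $1$ of
the image of one of them.

The mechanism has $J$ rounds, where $J$ is the least odd integer with $J\ge4(\ln k+2)$.
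Let
\[
L=\lceil\log_4k\rceil,\qquad B=3L+2,\qquad A=JB,\qquad\eta=1/(250L).
\]
Round $t$ produces an estimate $z^t\in\RR^k$. Given the earlier estimates, define for
\emph{every} $\omega\in\W$
\[
W_i(\omega)=\exp\Big(\sum_{r<t}\min\{1,|f_i(\omega)-z^r_i|/A\}\Big),\qquad
Z(\omega)=\sum_{i=1}^kW_i(\omega),\qquad\pi_\omega(i)=\frac{W_i(\omega)}{Z(\omega)}.
\]
Thus $\pi_\omega$ favors the coordinates that have been estimated badly if the input is
$\omega$.

\begin{lemma}\label{lem:witness}
For every $\omega$ and $1\le\ell\le L$ there is a list $S_\ell(\omega)$ of
$s_\ell=2\cdot4^\ell/\eta$ coordinates with the following property. If
$\dist(\omega,\omega')\le4^\ell$ and
$\lfloor f_i(\omega')\rfloor=\lfloor f_i(\omega)\rfloor$ for all $i\in S_\ell(\omega)$,
then
\[
\pi_\omega\{i:|f_i(\omega')-f_i(\omega)|>3\}<\eta.
\]
\end{lemma}

\begin{proof}
For each $u$ in a net of the ball of radius $4^\ell$ about $\omega$, let
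$I_u=\{i:|f_i(u)-f_i(\omega)|>2\}$. A list of $s_\ell$ independent samples from
$\pi_\omega$ misses a set of measure at least $\eta$ with probability at most
$e^{-2\cdot4^\ell}$. So some list meets every $I_u$ of measure at least $\eta$. Given
$\omega'$, choose $u$ in the net with $\|f(u)-f(\omega')\|_\infty\le1$. The list misses
$I_u$, so $\pi_\omega(I_u)<\eta$. Outside $I_u$ we have
$|f_i(\omega')-f_i(\omega)|\le3$.
\end{proof}

Fix such lists, and give each point of $\W$ the labels
\[
\chi_0(\omega)=\lfloor\ln Z(\omega)\rfloor,\qquad
\chi_\ell(\omega)=\big(S_\ell(\omega),(\lfloor f_i(\omega)\rfloor)_{i\in S_\ell(\omega)}\big),
\qquad\chi_{L+1}(\omega)=(\lfloor f_i(\omega)\rfloor)_{i\le k},
\]
where $1\le\ell\le L$. These functions on $\W$ depend only on the earlier estimates, so
they are public.

\begin{alg}{Selection by nested sets}\label{alg:static}
{\bf Inputs}: $\omega\in\W$ and a parameter $\kappa\ge2$.
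\begin{enumerate}
\item For $t=1,\dots,J$:
\begin{enumerate}
\item Define the labels from $z^1,\dots,z^{t-1}$, and let $\Omega_{-1}=\W$.
\item For $\ell=0,\dots,L+1$, partition $\Omega_{\ell-1}$ according to $\chi_\ell$ and
select a part $\Omega_\ell$ as in Lemma~\ref{lem:select}.
\item Let $z^t$ be the common value of $\chi_{L+1}$ on $\Omega_{L+1}$.
\end{enumerate}
\item Release the coordinatewise median of $z^1,\dots,z^J$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
Among points whose images are within $1$ of a given vector, each $\lfloor f_i\rfloor$
takes at most three values. Also $\ln k\le\ln Z\le\ln k+J$. So on a ball of radius $R$ the
label $\chi_\ell$ takes at most $Q_\ell e^R$ values, where
\[
Q_0=J+2,\qquad Q_\ell=(3k)^{s_\ell}\quad(1\le\ell\le L),\qquad Q_{L+1}=3^k.
\]
Let $\rho_\ell=4^\ell/8$ and $\beta=\gamma/(J(L+2))$. Take
\[
\kappa=\max_{0\le\ell\le L+1}\frac{4\ln(2Q_\ell/\beta)}{\rho_\ell}
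=O\big(\log^2k+\log(1/\gamma)\big),
\]
which is at least $2$. Algorithm~\ref{alg:static} makes $J(L+2)$ selections, so it is
$\Lambda$-smooth for $\Lambda=2\kappa J(L+2)$.

With probability at least $1-\gamma$, every selection satisfies
$\dist(\omega,\Omega_\ell)\le2\dist(\omega,\Omega_{\ell-1})+\rho_\ell/2$. Assume this, and
fix a round $t$. Since $\dist(\omega,\Omega_{-1})=0$, induction gives
$\dist(\omega,\Omega_\ell)<\rho_\ell$. Choose $\omega_\ell\in\Omega_\ell$ with
$\dist(\omega,\omega_\ell)<\rho_\ell$. We follow the chain
$\omega,\omega_1,\dots,\omega_{L+1}$.

Since $e^{\rho_1}<2$, the hypothesis gives $\|f(\omega_1)-f(\omega)\|_\infty\le1$. Let
$G_1$ be the set of all coordinates, and let $G_{\ell+1}$ consist of those $i\in G_\ell$
with $|f_i(\omega_{\ell+1})-f_i(\omega_\ell)|\le3$. For $1\le\ell\le L$, the points
$\omega_\ell$ and $\omega_{\ell+1}$ both lie in $\Omega_\ell$, so they have the same label
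$\chi_\ell$. Their distance is at most $5\rho_\ell\le4^\ell$. By Lemma~\ref{lem:witness},
\[
\pi_{\omega_\ell}(G_\ell\setminus G_{\ell+1})<\eta.
\]
We transfer this bound to $\pi_\omega$. For $i\in G_\ell$ we have
$|f_i(\omega_\ell)-f_i(\omega)|\le3\ell-2\le B$, and hence
$W_i(\omega)\le eW_i(\omega_\ell)$, because $JB/A=1$. For the same reason
$Z(\omega_1)\le eZ(\omega)$. The points $\omega_1$ and $\omega_\ell$ have the same label
$\chi_0$, so $Z(\omega_\ell)\le eZ(\omega_1)$. Therefore
$\pi_\omega(i)\le e^3\pi_{\omega_\ell}(i)$ on $G_\ell$. Summing over $\ell$, the
complement of $G_{L+1}$ has $\pi_\omega$-measure at most $e^3L\eta<0.1$. On $G_{L+1}$ we
have $|z^t_i-f_i(\omega)|\le B=A/J$.

Since $e^a\le1+2a$ on $[0,1]$, each round multiplies $Z(\omega)$ by at most
$1+2(0.1+1/J)$. After the last round, $Z(\omega)\le ke^{0.2J+2}<e^{J/2}$. So each
coordinate has error at least $A$ in fewer than $J/2$ rounds. The median therefore has
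error at most $A=O(\log^2k)$.
\end{proof}

We can now combine the two parts.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $\Lambda$ be given by Lemma~\ref{lem:mech} for $k=E$. Set
\[
\alpha=8000\,\Lambda\ln^2n/\epsilon,\qquad f=x^*/\alpha,\qquad
\dist(\omega,\omega')=(\epsilon/\Lambda)\|\omega-\omega'\|_1 .
\]
With this scaling, Theorem~\ref{thm:count} gives the hypothesis of Lemma~\ref{lem:mech},
and $\Lambda$-smoothness implies $\epsilon$-differential privacy. We obtain a vector
within $A\alpha$ of $x^*(\omega)$ with probability at least $1-\gamma$. As
post-processing, release an input $\hat\omega\in\W$ whose optimal flow is within $A\alpha$
of this vector, or a fixed member of $\W$ if there is none. The error is then at most
$2A\alpha$.
\end{proof}

\subsection{Lower bounds}

A standard packing argument shows that the error must grow with the network.

\begin{theorem}\label{thm:star}
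On the star with $E$ edges directed toward the center, every $\epsilon$-differentially
private mechanism has, on some feasible input, error at least
$\frac14\lfloor\ln(E/2)/\epsilon\rfloor$ with probability more than $1/3$.
\end{theorem}

\begin{proof}
Let $2a=\lfloor\ln(E/2)/\epsilon\rfloor$, and assume $a>0$. Give every edge capacity $a$.
Let input $i$ send $a$ units from leaf $i$ to the center. The $E$ events ``the output is
at distance less than $a/2$ from flow $i$'' are disjoint. Suppose each has probability at
least $2/3$ on its own input. The input with zero supplies is $2a$ neighboring steps away,
so there each event has probability at least $\frac23e^{-2a\epsilon}>1/E$, a
contradiction.
\end{proof}

In a multicommodity problem, each commodity has its own source, sink and demand, and
capacities and costs apply to the total flow on an edge. Such problems can encode general
linear programs \cite{Ita78}. The following example uses this phenomenon to rule out an
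analogue of Theorem~\ref{thm:static}.

\begin{theorem}\label{thm:multi}
For every $K\ge1$ there is a network of size $O(K)$, with $3K+1$ commodities, public
linear costs and one private capacity, on which every $(\epsilon,\delta)$-differentially
private mechanism fails as follows. On some input, with probability at least
$(1-\delta)/(1+e^\epsilon)$, its output is at $\ell_\infty$ distance at least $2^{K-1}$
from every optimal total flow.
\end{theorem}

\begin{proof}
Take the chain of directed cycles $A_j\to C_{j-1}\to B_j\to C_j\to A_j$ for
$1\le j\le K$. There is a unique simple directed path from any node to any other. Split
each node into an edge, which we call a bottleneck. With $M=2^K$, give $A_j$ and $B_j$
capacity $M$, give $C_j$ capacity $2M$ for $j\ge1$, and give $C_0$ the private capacity
$h\in\{0,1\}$. All other edges have ample capacity.

Create one commodity for each of the routes
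\[
x_j:A_{j+1}\to C_j\to B_{j+1}\ \ (0\le j<K),\qquad x_K:C_K,\qquad
p_j:C_j\to A_j,\quad q_j:B_j\to C_j\ \ (1\le j\le K).
\]
Each commodity has demand $M$, a new source and sink attached to the ends of its route,
and a bypass edge from its source to its sink. The unit cost of the bypass is the number
of bottlenecks on the route, and all other costs are zero. Denote the flow on each route
by its name. The capacities imply
\[
x_0\le h,\qquad x_{j-1}+p_j\le M,\qquad x_{j-1}+q_j\le M,\qquad p_j+q_j+x_j\le2M.
\]
The total cost is a constant minus the sum of all the left-hand sides. All the
inequalities are tight exactly when $x_j=2^jh$ and $p_j=q_j=M-2^{j-1}h$, and this is
feasible. So in every optimal flow the bypass of $x_K$ carries $2^K(1-h)$.

An output with error less than $2^{K-1}$ thus determines $h$. If the failure probability
is at most $\gamma$ on both inputs, privacy gives $1-\gamma\le e^\epsilon\gamma+\delta$.
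\end{proof}

\section{Tracking flows over time}\label{sec:dynamic}

We now turn to networks whose state changes step by step. Here the private input $\omega$
may be any database, fixed in advance, with any symmetric neighboring relation.

\begin{defn}\label{def:process}
An \textbf{$\ell_p$-nonexpansive process} has a public initial state $z_0\in\RR^d$ and
evolves by $z_t=\Phi_t^\omega(z_{t-1})$ for $t=1,\dots,T$. The map
$\Phi_t^\omega:\RR^d\to\RR^d$ may depend on $\omega$ and on the outputs released before
time $t$. For every fixed sequence of outputs, we require
\[
\|\Phi_t^\omega(z)-\Phi_t^\omega(z')\|_p\le\|z-z'\|_p\qquad\text{and}\qquad
\sum_{t=1}^T\sup_z\|\Phi_t^\omega(z)-\Phi_t^{\omega'}(z)\|_p\le1,
\]
the first for all $t,\omega,z,z'$ and the second for all neighboring $\omega,\omega'$.
\end{defn}

The counter of \cite{DNPR10,CSS10} is the case $d=1$ and $\Phi^\omega_t(z)=z+\omega_t$.

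\begin{theorem}[Nonexpansive processes]\label{thm:dynamic}
Let $1\le p\le2$, $dT\ge2$, $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2]$. For every
$\ell_p$-nonexpansive process, Algorithm~\ref{alg:dynamic} is
$(\epsilon,\delta)$-differentially private and releases $\hat z_t$ at each time $t$ such
that with probability at least $1-\gamma$,
\[
\max_t\|\hat z_t-z_t\|_\infty
=O\big(\log(dT)\cdot\log(dT/\delta)\cdot\log(dT/\gamma)\big)/\epsilon .
\]
Each step uses $O(\log(dT))$ evaluations of $\Phi_t^\omega$ and $O(d\log(dT))$ further
arithmetic operations and noise samples.
\end{theorem}

The logistic distribution with scale $s$ has distribution function $1/(1+e^{-y/s})$. Set
\[
L=\lfloor\log_2(dT)\rfloor+1,\qquad s=32\big(L+\ln(1/\delta)\big)/\epsilon,\qquad
\nu=s\ln\big(8(L+1)dT/\gamma\big).
\]

\begin{alg}{Tracking a nonexpansive process}\label{alg:dynamic}
{\bf Inputs}: the state $z_0$ and the maps $\Phi_t^\omega$, one at a time.

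\noindent Initialize copies $z^0,\dots,z^L$ to $z_0$. At each time $t$, replace every
$z^\ell$ by $\Phi_t^\omega(z^\ell)$, and then \emph{visit} each coordinate $i$ as follows.
\begin{enumerate}
\item For $\ell=1,\dots,L$, sample a logistic variable $Y$ with scale $s$. Test $\ell$
\emph{fires} if $|z^\ell_i-z^{\ell-1}_i|+Y>8\nu$.
\item Let the \emph{level} $j$ of the visit be the largest index of a test that fired, or
$0$ if none did.
\item Sample $N$ from the normal distribution with mean $0$ and variance $s^2$, and
release $\hat z_{t,i}=z^j_i+N$.
\item Overwrite $z^0_i,\dots,z^j_i$ with $\hat z_{t,i}$.
\end{enumerate}
\end{alg}

We show first that high levels are rare, so that the top copy is never overwritten.

\begin{lemma}\label{lem:acc}
With probability at least $1-\gamma$, every released value has error at most $(9L+1)\nu$.
\end{lemma}

\begin{proof}
Since $\nu\ge2s$, each of the $(L+1)dT$ noise variables exceeds $\nu$ in absolute value
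with probability at most $2e^{-\nu/s}$. So with probability at least $1-\gamma$ none does.
Assume this. Then $|z^\ell_i-z^{\ell-1}_i|\ge7\nu$ when test $\ell$ fires, and
$|z^\ell_i-z^{\ell-1}_i|\le9\nu$ when it does not.

Let $N_j$ be the number of visits of level $j$. For $\ell\ge1$, consider
$\|z^\ell-z^{\ell-1}\|_p^p$, which starts at zero. Applying $\Phi_t^\omega$ to both copies
does not increase it, and visits of level below $\ell-1$ leave it unchanged. A visit of
level $\ell-1$ moves a coordinate of absolute value at most $9\nu$ by at most $\nu$, so it
adds at most $p10^{p-1}\nu^p$. A visit of level at least $\ell$ sets a coordinate to zero,
and it subtracts at least $(7\nu)^p$ if the level is exactly $\ell$. The quantity is never
negative, so
\[
N_\ell\le\frac p7\Big(\frac{10}7\Big)^{p-1}N_{\ell-1}\le\frac12N_{\ell-1}.
\]
Hence $N_L\le dT/2^L<1$, and $z^L$ always equals the true state. At a visit of level $j$,
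tests $j+1,\dots,L$ did not fire. The released value is therefore within $\nu+9L\nu$ of
$z^L_i$.
\end{proof}

For privacy we let the \emph{transcript} contain the outcomes of all tests as well as the
released values. Given the transcript and the input, all the copies are determined. Fix
neighboring inputs $\omega,\omega'$ and a transcript, and let $\Delta^\ell$ be the
difference between the two versions of $z^\ell$. At a visit, $\Delta^\ell_i$ refers to the
visited coordinate before it is overwritten.

\begin{lemma}\label{lem:budget}
For every transcript and every $\ell$, we have $\|\Delta^\ell\|_\infty\le1$ at all times,
and the sum of $(\Delta_i^\ell)^2$ over all visits of level at least $\ell$ is at most $1$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the sum of $|\Delta^\ell_i|^p$ over such visits so far. Each of them writes
the same value into both versions of $z^\ell_i$. So visits do not change
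$(\sigma+\|\Delta^\ell\|_p^p)^{1/p}$. By nonexpansiveness and the triangle inequality,
step $t$ increases this quantity by at most
$\sup_z\|\Phi_t^\omega(z)-\Phi_t^{\omega'}(z)\|_p$. It therefore never exceeds $1$.
Finally, $a^2\le|a|^p$ when $|a|\le1$ and $p\le2$.
\end{proof}

This lemma controls the tests that fire. Many more tests may depend on the same
individual without firing. The next lemma shows that a charge on firing pays for both
outcomes.

\begin{lemma}\label{lem:test}
Let $P$ and $P'$ be distributions on $\{0,1\}$ under which the log-odds of $1$ are
$\theta$ and $\theta-h$. If $\lambda\ge1$ and $\lambda|h|\le1/8$, then
\[
\EE_{X\sim P}\Big[\big(P(X)/P'(X)\big)^\lambda e^{-4\lambda^2h^2X}\Big]\le1.
\]
\end{lemma}

\begin{proof}
Let $q=P(1)$ and $a=\lambda h-4\lambda^2h^2$, so that $|a|\le\frac32\lambda|h|$. We have
$P(X)/P'(X)=e^{hX}(1+q(e^{-h}-1))$. The expectation is thus
\[
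\big(1+q(e^{-h}-1)\big)^\lambda\big(1+q(e^a-1)\big)
\le\exp\big(q\,[\lambda(e^{-h}-1)+e^a-1]\big).
\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, the bracket is at most
$\lambda h^2-4\lambda^2h^2+\frac94\lambda^2h^2\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Accuracy is Lemma~\ref{lem:acc}, and the operation count is immediate. For privacy let
$\lambda=2\ln(1/\delta)/\epsilon$, so that $1\le\lambda\le s/16$. Draw the transcript on
input $\omega$. The privacy loss $\mathcal L$ is the sum, over its entries, of the
conditional log-likelihood ratios between $\omega$ and $\omega'$. We assign a charge to
each entry.

Given the past, test $\ell$ fires with log-odds $(|z^\ell_i-z_i^{\ell-1}|-8\nu)/s$.
Between the two inputs these differ by an amount $h$ with
$|h|\le(|\Delta_i^\ell|+|\Delta_i^{\ell-1}|)/s\le2/s$. Charge $4\lambda^2h^2$ if the test
fires, and nothing otherwise. For a value released at level $j$, charge
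$\lambda^2(\Delta^j_i)^2/s^2$. The $\lambda$th moment of its likelihood ratio is
$\exp(\lambda(\lambda+1)(\Delta_i^j)^2/2s^2)$, which is at most the exponential of the
charge. Together with Lemma~\ref{lem:test}, conditioning on one entry at a time gives
\[
\EE\,e^{\lambda\mathcal L-C}\le1,
\]
where $C$ is the total charge.

When test $\ell$ fires, the visit has level at least $\ell$. By Lemma~\ref{lem:budget} for
$\ell$ and $\ell-1$, the sum of $h^2$ over all firings of test $\ell$ is at most $4/s^2$.
The values released at any one level are charged at most $\lambda^2/s^2$ in total. So on
every transcript
\[
C\le(16L+L+1)\lambda^2/s^2\le\lambda\epsilon/2 .
\]
Markov's inequality gives $\Pr[\mathcal L>\epsilon]\le e^{-\lambda\epsilon/2}=\delta$, and
Lemma~\ref{lem:loss} completes the proof.
\end{proof}

We finish with the application to traffic. In a \emph{monotone network}, each vertex $v$
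is a road segment or queue holding an amount $z_v$. In each step, an amount
$q_{uv}(z_u,z_v)$ moves along each edge $(u,v)$, an amount $q_v(z_v)$ leaves the network
at $v$, and a private amount $\omega_t(v)$ arrives at $v$. The functions $q_{uv}$ and
$q_v$ are public and defined for all real arguments. They may vary with time and with
earlier outputs. We assume the following.
\begin{itemize}
\item Each $q_{uv}$ is nondecreasing in $z_u$ and nonincreasing in $z_v$, and each $q_v$
is nondecreasing.
\item Raising $z_v$ by $h$ changes the functions that involve $v$ by at most $h$ in total
absolute value.
\end{itemize}
The second condition says that time steps are short. An example is the cell transmission
model of a highway \cite{Dag94}, in which queues form and spill back. The $\ell_1$
stability of monotone models is well known \cite{CT80,LCS14}.

\begin{corollary}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let neighboring arrival sequences
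satisfy $\sum_t\|\omega_t-\omega'_t\|_1\le1$. In a monotone network with a public initial
state, the contents of all $V$ vertices at all $T$ times can be released online under
$(\epsilon,\delta)$-differential privacy, with error $O(\log^3(VT/\delta))/\epsilon$
except with probability $\delta$.
\end{corollary}

\begin{proof}
Raise one coordinate $z_v$ by $h>0$. The net amount leaving $v$ rises by some
$h'\in[0,h]$. In the next state, coordinate $v$ rises by $h-h'$, and the other coordinates
rise by nonnegative amounts with sum at most $h'$. So the next state moves by at most $h$
in $\ell_1$ norm. Changing coordinates one at a time shows that each step is
nonexpansive. Arrivals enter additively, so Definition~\ref{def:process} holds with $p=1$.
Apply Theorem~\ref{thm:dynamic} with $\gamma=\delta$.
\end{proof}

The guarantee hides the arrival of a vehicle together with all of its later effects on
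the network, including the delays that it causes to other vehicles.

\end{document}
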